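# On time-reversible noise in the AR(1) characterization of stationary processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly stationary process solves an AR(1) equation for every value of the parameter, each value with its own noise. We ask how many of these noises can be time-reversible. Under a logarithmic moment condition, we show that an ergodic process with two reversible noises is the independent sum of a Gaussian process and a process of zero entropy. Thus reversibility identifies the parameter for every such non-Gaussian noise with a trivial tail, with no knowledge of its autocovariances. This removes the independence assumption from Weiss's theorem on reversible autoregressions. We also determine exactly which square-summable filters have the corresponding property. Finally, we obtain a consistent and asymptotically normal estimator of the parameter that does not require a finite variance.

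## 1 Introduction

Autoregressive models describe a time series as the response of a linear system to a random input. The input is traditionally IID or white noise. If it is allowed to be serially dependent, the memory of the system is confounded with that of the input, and some assumption is needed to separate them. In this paper we show that, outside the Gaussian case, a symmetry is enough: the input should look the same forwards and backwards in time.

Our starting point is the AR(1) characterization of Viitasaari [18] and of Voutilainen, Viitasaari and Ilmonen [19]. It attaches to a strictly stationary process $X$ the family of noises

$$Z^{(\phi)}_t=X_t-\phi X_{t-1}.\tag{1}$$

In [19] the parameter is recovered from one or two known values of the noise autocovariance. It is also shown there that at most one noise has a finitely supported autocovariance, unless $X$ itself has one. The cases in which the recovery fails were analysed in [20]. We ask the corresponding question for a property that autocovariances cannot see: *how many of the noises (1) can be time-reversible?*

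Reversibility of linear processes with IID noise is well understood. Weiss [21] proved that a reversible causal ARMA process with a non-trivial autoregressive part is Gaussian. Infinite moving averages were treated in [9, 3, 7], where reversibility in the non-Gaussian case is tied to a symmetry or skew-symmetry of the coefficients. Multivariate versions were given in [17, 5, 1]. All these works rely on independence of the noise over time. Another tool is the fact that the polyspectra of a reversible process are real (see e.g. [13]), but this requires higher moments. To our knowledge, the case of an arbitrary reversible noise has not been settled before.

We replace independence by ergodicity and show that the only non-Gaussian part that can remain has zero entropy. The sole moment assumption is $\mathbb E\log^+|Z_0|<\infty$, which for IID noise and $0<|\phi|<1$ is already necessary for a stationary solution to exist [4]. For general filters the answer differs from the IID one. The exceptional filters turn out to be those whose phase is linear on some set of positive measure.

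The idea is that two time reversals compose to an all-pass filter that preserves the law of the noise. The powers of this filter spread out, so a central limit theorem forces the law to be Gaussian. The same dispersive mechanism drives harmonic crystals to Gaussian equilibrium, as shown in [8] under variance and mixing-rate assumptions. We avoid mixing rates by martingale approximation, a method due to Gordin [10] and applied to Fourier transforms of regular sequences by Peligrad and Wu [14]. Finiteness of the variance is then deduced by an entropy argument. The resulting rigidity up to zero entropy is similar in form to Rudolph's theorem [16], which we do not use.

Section 2 contains the identification results and examples, and Section 3 treats estimation. The theorem on all-pass filters is proved in Appendix A. The exceptional filters are discussed in Appendix B.

## 2 On reversibility in identifying the AR(1) parameter

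All processes are real-valued, indexed by $\mathbb Z$ and strictly stationary. Constants count as Gaussian, and we allow $\phi\in(-1,1)$ in (1). A process is realized on its path space $(\Omega,\mathcal F,\mathbb P)$ with the shift $\tau$, and $\sigma$-fields are completed. We write $Bf=f\circ\tau^{-1}$ and $(RZ)_t=Z_{-t}$.

**Definition 1.** A process $Z$ is *reversible* if $RZ\overset{\text{law}}=Z$.

**Definition 2.** The *Pinsker $\sigma$-field* $\Pi$ of a process consists of the events $A$ for which $(\mathbf 1_A\circ\tau^t)_{t\in\mathbb Z}$ has entropy rate zero. The process has *zero entropy* if $\Pi=\mathcal F$, and it is a *K-process* if $\Pi$ is trivial.

A *stationary filtration* is an increasing sequence of $\sigma$-fields with $\mathcal F_{t+1}=\tau^{-1}\mathcal F_t$. We use the following classical facts, for which we refer to [15].

- (Rokhlin–Sinai.) Every stationary filtration with $\mathcal F_\infty=\mathcal F$ satisfies $\mathcal F_{-\infty}\supset\Pi$, and there is one for which $\mathcal F_{-\infty}=\Pi$.
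- A K-process is ergodic, and every centered $f\in L^2(\mathbb P)$ then has an absolutely continuous spectral measure.

In particular, every process with a trivial tail is a K-process. This includes all strongly mixing processes, whatever the rate. Every stationary function of an IID sequence is also a K-process.

Our main result is the following. Its proof is given after Theorem 2.

**Theorem 1.** *Let $X$ be ergodic, let $\phi,\psi\in(-1,1)$ be distinct, and assume that $\mathbb E\log^+|Z^{(\phi)}_0|<\infty$. Then $Z^{(\phi)}$ and $Z^{(\psi)}$ are both reversible if and only if*

$$X=D+V,$$

*where $V$ is a centered Gaussian process with a spectral density, and $D$ is an independent process of zero entropy whose noises at $\phi$ and $\psi$ are both reversible. In this case $D$ can be taken measurable with respect to the Pinsker $\sigma$-field of $X$.*

**Corollary 1.** *Let $X_t-\phi X_{t-1}=Z_t$, where $Z$ is a reversible non-Gaussian K-process with $\mathbb E\log^+|Z_0|<\infty$. Then $Z^{(\psi)}$ is not reversible for any other $\psi\in(-1,1)$.*

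The case of IID noise and $\psi=0$ is Weiss's theorem for AR(1) processes.

**Example 1.** The following are reversible K-processes:

- $g(Y_t)$, where $Y$ is Gaussian with any spectral density and $g$ is measurable;
- the stochastic volatility process $g(Y_t)\epsilon_t$, where $\epsilon$ is IID and independent of $Y$;
- a function of the current state of a reversible, irreducible and aperiodic countable Markov chain.

**Example 2.** Add a non-Gaussian IID sequence of small variance to an independent Gaussian process. In this way every spectral density that is bounded away from zero is attained by a noise as in Corollary 1. Consequently, any such spectral density of $X$ is compatible with every value of $\phi$. The information used in Corollary 1 is therefore absent from the autocovariances.

**Example 3.** Let $X_t=\cos(\theta t+\omega)$, where $\theta/\pi$ is irrational and $\omega$ is uniform on $[0,2\pi)$. This process is ergodic, reversible and non-Gaussian. Each of its noises has the law of a multiple of $X$, and hence is reversible. So the term $D$ cannot be omitted from Theorem 1. The autocovariance of $X$ satisfies the recursion that appears in the exceptional case of [19, 20].

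Next we pass to general filters. Let $m$ be the normalized Lebesgue measure on $\mathbb T=\mathbb R/2\pi\mathbb Z$. A *filter* is a Borel function $a:\mathbb T\to\mathbb C$ with $a(-\theta)=\overline{a(\theta)}$ almost everywhere. It is *all-pass* if $|a|=1$. For $a(\theta)=\sum_k a_ke^{ik\theta}$ we write $(a*Z)_t=\sum_k a_kZ_{t-k}$. This is understood in one of two settings.

**(A)** We have $\mathbb E\log^+|Z_0|<\infty$ and $a$ is real-analytic, so that $a_k$ decays exponentially. By the Borel–Cantelli lemma, $\log^+|Z_t|=o(|t|)$ almost surely. Analytic filters act on such sequences by absolutely convergent series and compose by multiplication.

**(B)** The process $Z$ is centered and square-integrable with a spectral density $f$, and $a\in L^2(f\,dm)$. Then $a*Z$ is defined by the spectral calculus, as an $L^2$-limit of finite moving averages.

In both settings the law of $Z$ determines that of $a*Z$, and $R(a*Z)=\bar a*RZ$.

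**Lemma 1.** *Assume (A) with $a\ne0$ everywhere, or (B) with $a\neq0$ almost everywhere. If $Z$ and $a*Z$ are reversible, then $u*Z\overset{\text{law}}=Z$ for the all-pass filter $u=a/\bar a$.*

*Proof.* We have $a*Z\overset{\text{law}}=R(a*Z)=\bar a*RZ\overset{\text{law}}=\bar a*Z$. Apply the filter $1/\bar a$ to both ends. In setting (A) it is analytic. In setting (B) it is square-integrable against the common spectral density $|a|^2f$. ∎

**Definition 3.** A filter $a$ is *dispersive* if, for all $\beta_0,\beta_1\in\mathbb R$, the set of $\theta\in(-\pi,\pi)$ at which $e^{-i(\beta_0+\beta_1\theta)}a(\theta)$ is real has measure zero. For an all-pass filter $u$, we denote by $N_u$ the set of $h\in\mathbb T$ for which

$$u_h(\theta)=u(\theta+h)\overline{u(\theta)}$$

is constant on some set of positive measure.

**Remark 1.** If $a$ is dispersive, then $a\neq0$ almost everywhere and $a/\bar a$ is dispersive. Also, a filter $a=\rho e^{ig}$ is dispersive whenever $\rho$ is real and nowhere zero and $g$ is real-analytic, periodic and non-constant. Otherwise $g(\theta)-\beta_1\theta$ would take one value on a set of positive measure. It would then be constant, and periodicity would make $g$ constant.

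The next result is the core of the paper. It is proved in Appendix A.

**Theorem 2.** *Let $u$ be an all-pass filter such that $u*Z\overset{\text{law}}=Z$.*

1. *Assume (A) or (B). If $Z$ is a K-process and $u$ is dispersive, then $Z$ is Gaussian.*
2. *Assume (A). If $Z$ is ergodic and $N_u=\{0\}$, then $Z_t=D_0\circ\tau^t+V_0\circ\tau^t$, where $D_0$ is $\Pi$-measurable and $(V_0\circ\tau^t)_t$ is a centered Gaussian process that has a spectral density and is independent of $\Pi$.*

*Proof of Theorem 1 and Corollary 1.* Stationary Gaussian processes are reversible, and so are sums of independent reversible processes. This gives the sufficiency.

For the necessity, put $Z=Z^{(\phi)}$. Since $\phi^nX_{t-n}\to0$ in probability, we have $X_t=\sum_{k\ge0}\phi^kZ_{t-k}$. Thus $X$ and $Z$ generate the same $\sigma$-field and have the same $\Pi$. With $z=e^{i\theta}$, we have $Z^{(\psi)}=a*Z$ for $a=(1-\psi z)/(1-\phi z)$. By Lemma 1, the law of $Z$ is preserved by

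$$u=\frac{(1-\psi z)(z-\phi)}{(1-\phi z)(z-\psi)}.$$

In the unit disc, the only zero of this rational function is $\phi$ and the only pole is $\psi$. If $h\in N_u$, then rotating $z$ by $h$ multiplies $u$ by a constant. The rotation therefore fixes both $\phi$ and $\psi$, and so $h=0$.

Part 2 of Theorem 2 now decomposes $Z$. Applying $(1-\phi B)^{-1}$ to both terms gives $X=D+V$ with $D$ measurable with respect to $\Pi$. The characteristic functions of the noises of $V$ never vanish and are invariant under reversal. Dividing by them shows that both noises of $D$ are reversible.

Finally, if $Z$ is a K-process, then $X$ is ergodic and $D$ is constant. A second reversible noise would thus make $Z$ Gaussian. ∎

The same argument identifies a whole ARMA filter.

**Corollary 2.** *Suppose that $P(B)X=Q(B)Z$ and $\tilde P(B)X=\tilde Q(B)\tilde Z$, where the four real polynomials have constant term $1$ and no zeros in the closed unit disc. If $Z$ is as in Corollary 1 and $\tilde Z$ is reversible, then $Q/P=\tilde Q/\tilde P$.*

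*Proof.* Iterating the two recursions as above gives $\tilde Z=A(B)Z$ with $A=\tilde PQ/(\tilde QP)$. Write $A=e^G$, where $G$ is analytic near the closed disc and $G(0)=0$. If $G\not\equiv0$, then $\operatorname{Im}G(e^{i\theta})$ is non-constant, and the filter is dispersive by Remark 1. Lemma 1 and Theorem 2 would then make $Z$ Gaussian. ∎

We close the section by showing that Definition 3 gives the exact condition on the filter.

**Theorem 3.** *For a filter $a\in L^2(m)$, the following are equivalent.*

1. *The filter $a$ is dispersive.*
2. *In setting (B), every K-process $Z$ for which $Z$ and $a*Z$ are both reversible is Gaussian.*

*If $a$ is not dispersive, statement 2 fails even for a white noise with all moments finite.*

*Proof.* Statement 1 implies statement 2 by Remark 1, Lemma 1 and Theorem 2. The counterexample is constructed in Appendix B. ∎

## 3 Estimation

Corollary 1 suggests choosing the parameter that makes the residuals as reversible as possible. We measure irreversibility by characteristic functions, as was done for testing purposes in [6]. In this section $X$ and $Z$ are as in Corollary 1, and we observe $X_0,\dots,X_T$. The true value $\phi$ is an interior point of a given compact interval $I\subset(-1,1)$.

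Enumerate all finite rational vectors as $\lambda^{(n)}=(\lambda^{(n)}_0,\dots,\lambda^{(n)}_{q_n})$, $n\ge1$. Put $w_n=2^{-n}(1+q_n)^{-1}(1+\|\lambda^{(n)}\|_1)^{-1}$ and

$$F_{t,n}(\psi)=w_n\Big[\exp\Big(i\sum_{k=0}^{q_n}\lambda_k^{(n)}Z^{(\psi)}_{t+k}\Big)-\exp\Big(i\sum_{k=0}^{q_n}\lambda^{(n)}_kZ^{(\psi)}_{t+q_n-k}\Big)\Big].$$

Define $\mu(\psi)$ and $\hat\mu_T(\psi)$ by their coordinates

$$\mu_n(\psi)=\mathbb EF_{0,n}(\psi),\qquad \hat\mu_{T,n}(\psi)=\frac1T\sum_{t=1}^{T-q_n}F_{t,n}(\psi),$$

where an empty sum is zero. We view them in complex $\ell^2$ with the real inner product $\langle x,y\rangle=\operatorname{Re}\sum_n\bar x_ny_n$. Note that $\mu(\psi)=0$ if and only if $Z^{(\psi)}$ is reversible.

**Definition 4.** The estimator $\hat\phi_T$ is the smallest minimizer of $\|\hat\mu_T(\psi)\|$ over $\psi\in I$.

**Theorem 4.** *We have $\hat\phi_T\to\phi$ almost surely.*

*Proof.* By the ergodic theorem in $C(I)$, each $\hat\mu_{T,n}$ converges uniformly to $\mu_n$ almost surely. Since $|F_{t,n}|\le2w_n$, it follows that $\sup_I\|\hat\mu_T-\mu\|\to0$ and that $\mu$ is continuous. By Corollary 1, the only zero of $\mu$ in the compact set $I$ is $\phi$. ∎

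For the rate $\sqrt T$ this zero has to be simple. The quadratic equation of [19] can have a double root, but here a second application of Theorem 2 excludes degeneracy.

**Lemma 2.** *If $\mathbb E|Z_0|<\infty$, then $\mu$ is continuously differentiable and $\mu'(\phi)\ne0$.*

*Proof.* We have $\mathbb E|X_0|<\infty$ and $\partial_\psi Z_t^{(\psi)}=-X_{t-1}$. Hence

$$\mathbb E\sup_{\psi\in I}|F'_{0,n}(\psi)|\le2^{1-n}\,\mathbb E|X_0|,\tag{2}$$

which gives the first claim.

Write $\lambda\cdot Z=\sum_k\lambda_kZ_k$, and note that $X_{t-1}=(b*Z)_t$ for $b=z/(1-\phi z)$. By stationarity, with $\lambda=\lambda^{(n)}$,

$$\mu_n(\psi)=w_n\big(\mathbb Ee^{i\lambda\cdot Z^{(\psi)}}-\mathbb Ee^{i\lambda\cdot RZ^{(\psi)}}\big).$$

Differentiating, and using $R(b*Z)=\bar b*RZ$ together with the reversibility of $Z$, we get

$$\mu_n'(\phi)=-iw_n\,\mathbb E\big[(\lambda\cdot(\kappa*Z))\,e^{i\lambda\cdot Z}\big],\qquad \kappa=b-\bar b=\frac{2i\sin\theta}{|1-\phi e^{i\theta}|^2}.$$

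Suppose that $\mu'(\phi)=0$. By stationarity and continuity, the last expectation then vanishes for every real $\lambda\in\ell^1(\mathbb Z)$. Fix such a $\lambda$. For $s\in\mathbb R$ we have $\lambda\cdot(e^{s\kappa}*Z)=\lambda^s\cdot Z$, where $\lambda^s=e^{-s\kappa}*\lambda\in\ell^1(\mathbb Z)$. This random variable is differentiable in $s$ in $L^1$, with derivative $\lambda^s\cdot(\kappa*Z)$. Therefore

$$\frac d{ds}\mathbb Ee^{i\lambda^s\cdot Z}=i\,\mathbb E\big[(\lambda^s\cdot(\kappa*Z))\,e^{i\lambda^s\cdot Z}\big]=0.$$

It follows that $e^\kappa*Z\overset{\text{law}}=Z$. The filter $e^\kappa$ is analytic and all-pass, and it is dispersive by Remark 1. By Theorem 2, $Z$ is Gaussian, a contradiction. ∎

**Theorem 5.** *Assume that $\mathbb E|Z_0|<\infty$ and that the strong mixing coefficients of $Z$ are summable. Put $v=\mu'(\phi)$ and $\eta_t=\langle v,(F_{t,n}(\phi))_n\rangle$. Then*

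$$\sqrt T(\hat\phi_T-\phi)\overset{\text{law}}\longrightarrow\mathcal N\Big(0,\ \|v\|^{-4}\sum_{k\in\mathbb Z}\operatorname{cov}(\eta_0,\eta_k)\Big),$$

*where the series converges absolutely and a zero variance is allowed.*

*Proof.* The variable $F_{t,n}(\phi)$ is centered, is bounded by $2w_n$, and depends only on $Z_t,\dots,Z_{t+q_n}$. The covariance inequality for bounded strongly mixing variables gives

$$\sum_{k\in\mathbb Z}\big|\operatorname{cov}(F_{0,n}(\phi),F_{k,n'}(\phi))\big|\le Cw_nw_{n'}(1+q_n+q_{n'})\le C2^{-n-n'},\tag{3}$$

and the same bound holds for real and imaginary parts. Hence $\mathbb E|\sqrt T\hat\mu_{T,n}(\phi)|^2\le C4^{-n}$ for all $T$. In particular, $\sqrt T\|\hat\mu_T(\phi)\|=O_{\mathbb P}(1)$.

By Ibragimov's theorem [12], a bounded stationary sequence with summable strong mixing coefficients satisfies the central limit theorem. Apply it to the contribution of the first $N$ coordinates to $\eta_t$, and let $N\to\infty$ using (3). This gives

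$$\sqrt T\langle v,\hat\mu_T(\phi)\rangle\overset{\text{law}}\longrightarrow\mathcal N\Big(0,\sum_k\operatorname{cov}(\eta_0,\eta_k)\Big).$$

By (2) and the mean ergodic theorem in $C(I)$, we have $\sup_I\|\hat\mu_T'-\mu'\|\to0$ in $L^1$. Together with Theorem 4, this yields

$$\hat\mu_T'(\hat\phi_T)=v+o_{\mathbb P}(1),\qquad\hat\mu_T(\hat\phi_T)=\hat\mu_T(\phi)+(\hat\phi_T-\phi)(v+o_{\mathbb P}(1)).$$

With probability tending to one the minimum is interior, and then these two vectors are orthogonal. Since $v\neq0$ by Lemma 2,

$$\sqrt T(\hat\phi_T-\phi)=-\|v\|^{-2}\sqrt T\langle v,\hat\mu_T(\phi)\rangle+o_{\mathbb P}(1).\qquad∎$$

**Remark 2.** The existence of a reversible noise can itself be tested. Under the assumptions of Theorem 5, we have $\min_I\|\hat\mu_T\|=O_{\mathbb P}(T^{-1/2})$. If instead $X$ is ergodic and has no reversible noise with parameter in $I$, the proof of Theorem 4 shows that this minimum tends to a positive constant. Rejecting when it exceeds $T^{-1/4}$ makes both error probabilities tend to zero.

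**Remark 3.** We have not classified the zero-entropy processes that can occur in Theorem 1, and we do not know whether the logarithmic moment can be dropped. No efficiency is claimed for the weights $w_n$.

## A Proof of Theorem 2

We begin by relating the two notions of Definition 3. The argument is a local version of the linearity test of [2]. Note that $h\in N_u$ if and only if the set $\{(\theta,\theta'):u_h(\theta)=u_h(\theta')\}$ has positive measure. In particular, $N_u$ is a Borel set.

**Lemma 3.** *If an all-pass filter $u$ is dispersive, then $m(N_u)=0$.*

*Proof.* Suppose that $m(N_u)>0$, and regard $u$ as a periodic function on $\mathbb R$. By Fubini's theorem there is $y$ such that $u(x+h)=u(x)u_h(y)$ on a set of pairs $(x,h)$ of positive planar measure. Let $(x_0,h_0)$ be a density point of this set. Put $g(x)=u(x_0+x)$ and $w(h)=u_{h_0+h}(y)$. For some $r>0$, the identity

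$$g(x)w(h)=u(x_0+h_0+x+h)$$

holds on $[-2r,2r]^2$ outside a set of measure less than $r^2/10$.

Let $|s|\le r$. Then $g(x+s)w(h)=g(x)w(h+s)$ on $[-r,r]^2$ outside a set of measure less than $r^2/5$. Fixing a suitable $h$, we find a unimodular number $\chi(s)$ such that

$$g(x+s)=\chi(s)g(x)\tag{4}$$

for all $x\in[-r,r]$ outside a set of measure less than $r/10$.

If $|s|,|s'|\le r/2$, there is $x\in[-r/2,r/2]$ for which (4) holds at each of $(x,s)$, $(x+s,s')$ and $(x,s+s')$. Hence $\chi(s+s')=\chi(s)\chi(s')$. Moreover,

$$r|\chi(s)-1|\le\int_{-r}^r|g(x+s)-g(x)|\,dx\longrightarrow0\qquad(s\to0).$$

Thus $\chi$ is a continuous local homomorphism, and $\chi(s)=e^{i\beta s}$ near zero for some real $\beta$. By (4) and Fubini's theorem, there is $x$ such that $g(x+s)=e^{i\beta s}g(x)$ for a set of $s$ of positive measure. So $u$ is not dispersive. ∎

In both parts of Theorem 2 there is now a finite measure $\nu$ on $\mathbb T$ such that

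$$\nu(N_u)=0,\qquad m\ll\nu,\qquad\nu_f\ll\nu\ \text{ for every centered }f\in L^2(\mathbb P),\tag{5}$$

where $\nu_f$ is the spectral measure of $f$. In part 1 we take $\nu=m$. In part 2 we take $\nu=m+\sum_n2^{-n}\nu_{f_n}$, where $(f_n)$ is dense among the centered functions of norm at most one. Ergodicity then gives $\nu(\{0\})=0$.

Let $U$ be the unitary operator on $L^2(\mathbb P)$ obtained by applying $u$ to $B$ through the spectral calculus. Let $(c_{j,k})_{k\in\mathbb Z}$ be the Fourier coefficients of $u^j$. They are real, and $\sum_kc_{j,k}^2=1$. In setting (A), the formula $U^jf=\sum_kc_{j,k}B^kf$ extends $U^j$ to all $f$ with a logarithmic moment.

**Lemma 4.** *Assume (5). There is an infinite set $J\subset\mathbb N$ with the following property. If $(\mathcal F_t)$ is a stationary filtration and $Y\in L^2(\mathcal F_\infty)$ is real with $\mathbb E[Y\mid\mathcal F_{-\infty}]=0$, then*

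$$\mathbb E\big[e^{iU^jY}\,\big|\,\mathcal F_{-\infty}\big]\longrightarrow e^{-\mathbb EY^2/2}\quad\text{in }L^1\text{ as }j\to\infty\text{ in }J.$$

*Proof.* For $d\in\mathbb Z$, put

$$p_{j,d}(h)=\sum_kc_{j,k}c_{j,k+d}e^{ikh}=\int u_h(\theta)^je^{id\theta}\,dm(\theta).$$

Then $|p_{j,d}|\le1$ and $p_{j,d}(0)=\mathbf 1_{d=0}$. If $h\notin N_u$, then $u_h(\theta)\overline{u_h(\theta')}\ne1$ for almost every $(\theta,\theta')$. By bounded convergence,

$$\frac1n\sum_{j=1}^n|p_{j,d}(h)|^2=\iint\frac1n\sum_{j=1}^n\big(u_h(\theta)\overline{u_h(\theta')}\big)^je^{id(\theta-\theta')}\,dm\,dm\longrightarrow0.$$

The Cesàro means of $\sum_d2^{-|d|}\int|p_{j,d}|^2d\nu$ therefore tend to zero. Choose $J$ along which this sum itself tends to zero. All limits below are taken along $J$.

Since $|p_{j,d}|\le1$, we also have $\int|p_{j,d}|^2d\nu'\to0$ for every finite $\nu'\ll\nu$. Taking $\nu'=m$ and $d=0$ gives $\sum_kc_{j,k}^4\to0$, so that

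$$\max_k|c_{j,k}|\to0.\tag{6}$$

Taking for $\nu'$ the spectral measure of $f-\mathbb Ef$ gives, for $f\in L^2$,

$$\sum_kc_{j,k}c_{j,k+d}B^kf\longrightarrow\mathbf 1_{d=0}\,\mathbb Ef\quad\text{in }L^1.\tag{7}$$

The operators on the left are contractions of $L^1$, so (7) holds for all $f\in L^1$.

Let $\mathcal M_t=L^2(\mathcal F_t)\ominus L^2(\mathcal F_{t-1})$. Then $Y\in\bigoplus_t\mathcal M_t$ and $B^k\mathcal M_0=\mathcal M_{-k}$. Since every $U^j$ is an isometry, it suffices to treat finite sums $Y=\sum_{|l|\le L}B^lY_l$ with real $Y_l\in\mathcal M_0$. For these,

$$U^jY=\sum_k\zeta_{j,k},\qquad\zeta_{j,k}=B^k\sum_{|l|\le L}c_{j,k-l}Y_l\in\mathcal M_{-k}.$$

This is a sum of martingale differences. By (7), its conditional variance satisfies

$$\sum_k\mathbb E[\zeta_{j,k}^2\mid\mathcal F_{-k-1}]=\sum_{l,l'}\sum_kc_{j,k-l}c_{j,k-l'}B^k\,\mathbb E[Y_lY_{l'}\mid\mathcal F_{-1}]\longrightarrow\sum_l\mathbb EY_l^2=\mathbb EY^2$$

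in $L^1$. Furthermore, $\zeta_{j,k}^2\le b_{j,k}B^k\sum_lY_l^2$, where $b_{j,k}=\sum_{|l|\le L}c_{j,k-l}^2$. Here $\sum_kb_{j,k}=2L+1$, and $\max_kb_{j,k}\to0$ by (6). Hence the Lindeberg condition holds.

A martingale difference array that satisfies the Lindeberg condition, and whose conditional variances converge in probability to a constant, is asymptotically normal with that variance [11, Section 3.2]. Our rows can be truncated to finite ones with negligible error in $L^2$, so this theorem applies.

The martingale property and both conditions persist if the $j$th row is considered under $\mathbb P(\cdot\mid A_j)$, where $A_j\in\mathcal F_{-\infty}$ and $\mathbb P(A_j)$ is bounded away from zero. Passing to subsequences, we conclude that

$$\mathbb E\big[(e^{iU^jY}-e^{-\mathbb EY^2/2})\mathbf 1_{A_j}\big]\to0$$

for every sequence $A_j\in\mathcal F_{-\infty}$. This is equivalent to the claim. ∎

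In setting (A) the process need not have a variance, so Lemma 4 cannot be applied to it directly. We therefore condition on all its large values, which carry little entropy.

**Lemma 5.** *Assume (A), (5) and $u*Z\overset{\text{law}}=Z$. Then $Z_0=D_0+V_0$, where $D_0$ is $\Pi$-measurable, $V_0\in L^2$ and $\mathbb E[V_0\mid\Pi]=0$.*

*Proof.* Write $H$ for entropy and $\bar H$ for entropy rate. Let $\xi_t=\lfloor Z_t\rfloor$. Comparing the law of $\xi_0$ with weights proportional to $(1+|n|)^{-2}$ shows that $H(\xi_0)\le C+2\,\mathbb E\log(1+|\xi_0|)<\infty$. For $M\in\mathbb N$, put

$$W^M_t=\xi_t\mathbf 1_{|\xi_t|>M},\qquad\mathcal F^M_t=\sigma(W^M_s:s\in\mathbb Z)\vee\sigma(\xi_s:s\le t),\qquad\mathcal T_M=\mathcal F^M_{-\infty}.$$

Then $H(W_0^M)\to0$ as $M\to\infty$. The $\sigma$-fields $\mathcal T_M$ are shift-invariant and decrease to some $\mathcal T$.

*Step 1: $\mathcal T\subset\Pi$.* Pinsker's formula [15] states that jointly stationary countable-valued processes $\xi,\zeta$ with finite marginal entropies satisfy

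$$\bar H(\xi,\zeta)=\bar H(\zeta)+H\big(\xi_0\mid\sigma(\xi_s:s<0)\vee\sigma(\zeta_s:s\in\mathbb Z)\big).$$

Let $A\in\mathcal T_M$ and $\eta_t=\mathbf 1_A\circ\tau^t$. Apply the formula with $\zeta=W^M$ and with $\zeta=(W^M,\eta)$. In both cases $\zeta$ is a stationary function of $\xi$, so the left side is $\bar H(\xi)$. In both cases the conditioning $\sigma$-field is $\mathcal F_{-1}^M$. Consequently,

$$\bar H(\eta)\le\bar H(W^M,\eta)=\bar H(W^M)\le H(W^M_0).$$

For $A\in\mathcal T$ this holds for every $M$, and so $A\in\Pi$.

*Step 2: a bound independent of $M$.* Put

$$Y=\xi_0-W_0^M-\mathbb E[\xi_0-W^M_0\mid\mathcal T_M],\qquad\sigma_M^2=\mathbb EY^2.$$

Then $Z_0=Y'+Y+Y''$, where $Y'$ is $\mathcal T_M$-measurable with a logarithmic moment and $Y''=Z_0-\xi_0\in[0,1)$. Iterating the invariance gives

$$Z_0\overset{\text{law}}=U^jY'+U^jY+U^jY''.$$

Here $U^jY'$ is $\mathcal T_M$-measurable and $\|U^jY''\|_2\le1$. By Lemma 4, for every $s>0$,

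$$|\mathbb Ee^{isZ_0}|\le s+\mathbb E\big|\mathbb E[e^{isU^jY}\mid\mathcal T_M]\big|\longrightarrow s+e^{-s^2\sigma_M^2/2}.$$

Fix $s$ so small that $|\mathbb Ee^{isZ_0}|-s\ge1/2$. Then $\sigma_M^2\le C_0:=2s^{-2}\log2$ for all $M$.

*Step 3: passage to the limit.* Define the conditional variance, possibly infinite, as the integral of $(x-y)^2/2$ against two copies of the regular conditional law. Then $\sigma_M^2=\mathbb E\operatorname{Var}(\xi_0\mid\mathcal T_M)$.

Let $\xi^{[n]}$ be $\xi_0$ clipped to $[-n,n]$. Clipping is 1-Lipschitz, so $\mathbb E\operatorname{Var}(\xi^{[n]}\mid\mathcal T_M)\le C_0$. Reverse martingale convergence and Step 1 give

$$\mathbb E\operatorname{Var}(\xi^{[n]}\mid\Pi)\le\mathbb E\operatorname{Var}(\xi^{[n]}\mid\mathcal T)\le C_0.$$

By Fatou's lemma, $\mathbb E\operatorname{Var}(\xi_0\mid\Pi)\le C_0$, and hence $\mathbb E\operatorname{Var}(Z_0\mid\Pi)<\infty$. It remains to let $D_0$ be the mean of the conditional law of $Z_0$ given $\Pi$. ∎

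*Proof of Theorem 2.* Take a stationary filtration with $\mathcal F_\infty=\mathcal F$ and $\mathcal F_{-\infty}=\Pi$.

Consider first setting (B), where $\Pi$ is trivial. Every finite linear combination $Y$ of the variables $Z_t$ satisfies $U^jY\overset{\text{law}}=Y$ for all $j$. By Lemma 4, $Y$ is normal.

Now consider setting (A), and let $Z_0=D_0+V_0$ be as in Lemma 5. The map $S:\omega\mapsto u*\omega$ is a bijection of the set of subexponentially growing paths, with inverse $\omega\mapsto\bar u*\omega$. It preserves $\mathbb P$ and commutes with $\tau$. Hence $S^{-1}\Pi=\Pi$. We have

$$D_0\circ S+V_0\circ S=Z_0\circ S=UD_0+UV_0.$$

Thus $V_0\circ S-UV_0$ is $\Pi$-measurable. It is also square-integrable with conditional mean zero given $\Pi$, so it vanishes.

It follows that $Y\circ S^j=U^jY$ for every finite linear combination $Y$ of the variables $V_t=V_0\circ\tau^t$. By Lemma 4,

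$$\mathbb E[e^{iY}\mid\Pi]\circ S^j=\mathbb E[e^{iU^jY}\mid\Pi]\longrightarrow e^{-\mathbb EY^2/2}\quad\text{in }L^1.$$

Since $S$ preserves $\mathbb P$, the $L^1$-distance from the left side to the constant limit does not depend on $j$. Therefore $\mathbb E[e^{iY}\mid\Pi]=e^{-\mathbb EY^2/2}$. This shows that $V$ is Gaussian and independent of $\Pi$. It has a spectral density because $V_0\in\bigoplus_t\mathcal M_t$ and the elements of each $\mathcal M_t$ have constant spectral densities. This proves part 2. In part 1, $D_0$ is constant, so $Z$ is Gaussian. ∎

## B Discussion on the exceptional filters

Here we complete the proof of Theorem 3. Suppose that $a\in L^2(m)$ is not dispersive. By the symmetry of $a$, there is a set $\Lambda\subset(0,\pi)$ of positive measure on which

$$a(\theta)=\rho(\theta)e^{i(\beta_0+\beta_1\theta)}$$

with $\rho$ real. We build the noise from pulses whose frequencies lie in $\pm\Lambda$, and whose arrival times and phases are uniformly random.

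Let $\tilde N$ be a compensated Poisson random measure on $\mathbb R\times\mathbb T$ with intensity $ds\otimes m$. For $b\in L^2(\Lambda)$, put

$$\check b(x)=\int_\Lambda b(\theta)e^{-ix\theta}\,d\theta,\qquad Y^b_t=\int\operatorname{Re}\big(e^{i\omega}\check b(t-s)\big)\,\tilde N(ds,d\omega).$$

The map $b\mapsto Y^b$ is real-linear, and Plancherel's theorem gives $\mathbb E(Y_t^b)^2=\pi\int_\Lambda|b|^2d\theta$. Delaying $Y^b$ by $k$ steps amounts to multiplying $b$ by $e^{ik\theta}$. Hence $Y^1$ has spectral density $\pi^2\mathbf 1_{\Lambda\cup-\Lambda}$ with respect to $m$. Approximating $a$ by its Fourier sums, we obtain $a*Y^1=Y^a$.

If $b$ is real, then $\check b(-x)=\overline{\check b(x)}$. The reflection $(s,\omega)\mapsto(-s,-\omega)$ preserves the intensity, and so $Y^b$ is reversible. Moreover, $\check a(x)=e^{i\beta_0}\check\rho(x-\beta_1)$. The translation $(s,\omega)\mapsto(s+\beta_1,\omega+\beta_0)$ therefore shows that $Y^a\overset{\text{law}}=Y^\rho$. Thus both $Y^1$ and $a*Y^1$ are reversible.

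Let $V$ be an independent centered Gaussian process whose spectral density is $\pi^2$ off $\Lambda\cup-\Lambda$ and zero on it. Put $Z=Y^1+V$. Then $Z$ is white noise, and both $Z$ and $a*Z$ are reversible.

The integrand defining $Y_0^1$ is bounded, square-integrable and not almost everywhere zero. Hence $Z_0$ has all moments and a positive fourth cumulant, and so it is not Gaussian. Finally, $Y^1$ is a stationary function of the IID restrictions of the Poisson measure to the strips $[n,n+1)\times\mathbb T$, and $V$ can be realized as a moving average of IID normal variables. So $Z$ is a K-process. ∎
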